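\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{{\rm op}}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\hbA}{{\boldsymbol{\hat A}}}
\newcommand{\tbA}{{\boldsymbol{\tilde A}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Minimax Rates for Long-Context Linear System Identification}
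\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a linear system in $\R^d$ with context length $p$ from $N$ trajectories of length $T$. For sub-Gaussian noise and a prediction operator of norm at most $D$, Y\"uksel, Even and Flammarion bounded the squared Frobenius error by $D^2pd^2/(N(T-p))$ times logarithmic factors. One of these is the logarithm of a condition number $\kappa$, which can be of order $T$. We remove all of these factors and prove the corresponding bound in operator norm, along with a matching lower bound. The estimator fits $2p$ lags by ordinary least squares and keeps the first $p$. The bound holds for any number of trajectories once $NT$ exceeds $pd$ times a polylogarithmic factor. It also holds for every $\kappa$, explosive systems included, once $N$ exceeds $d$ times a polylogarithmic factor in $p$. Conversely, when $p\geq2$ and $N\leq d/8$, no estimator is uniformly consistent as $T\to\infty$, even for Gaussian noise of known covariance.
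\end{abstract}

\section{Introduction}

Linear system identification asks how accurately the coefficients of a linear dynamical system can be recovered from its trajectories. For first-order systems $x_t=A^\star x_{t-1}+\xi_t$, the non-asymptotic theory is well developed \citep{simchowitz,sarkar,jedra,zhou}. We consider the \emph{long-context} model
\begin{equation}\label{eq:model}
x_t=\sum_{k=1}^pA_k^\star x_{t-k}+\xi_t\,,\qquad x_t\in\R^d\,,
\end{equation}
where both $p$ and $d$ may be large. Stacking $p$ states gives a first-order system in dimension $pd$, but its noise enters only $d$ coordinates. This makes the sharp dependence on $p$ hard to obtain.

The main theorem of \citet[Theorem 4.1]{yuksel} treats this model without a mixing assumption. Given $N$ trajectories of length $T$, their constrained least squares estimator $\hbA_D$ satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:old}
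\|\hbA_D-\bA^\star\|_F^2\leq C(\delta)\,D^2\frac{pd^2}{N(T-p)}\,\mathrm{polylog}(\kappa,p,d,N,T)\,.
\end{equation}
Here $D$ is a known bound on the norm of the prediction operator, and $\kappa$ is the condition number of the map from noise to data. The factor in their proof is of order $\ln(e\kappa)\ln^3(pdNT)$. For explosive systems $\ln\kappa$ is of order $T$, and \eqref{eq:old} stops improving with the length of the trajectories. For ordinary least squares (OLS), they need $NT$ of order $p^2d^2$ up to logarithms, and they ask whether a requirement linear in $p$ is enough.

We work under the same assumptions and make three contributions.

\textbf{(i)} We obtain the rate in \eqref{eq:old} with no logarithmic factor, as a consequence of a bound in operator norm. The estimator has a closed form and does not use $D$. It needs either $NT\gtrsim pd$ up to logarithmic factors, or $N\gtrsim d$ up to logarithmic factors in $p$. In the second case $\kappa$ plays no role.

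\textbf{(ii)} We improve the guarantees for the two estimators of \citet{yuksel}. The logarithmic factors in \eqref{eq:old} always reduce to a single logarithm, which disappears with many trajectories. OLS achieves the same rates once $NT\gtrsim pd$ up to logarithmic factors. This answers their question in the full-rank setting.

\textbf{(iii)} We show that the rate is optimal, including the factor $D^2$. We also show that with at most $d/8$ trajectories, the error of every estimator must depend on $\kappa$.

\section{Related works}

For $p=1$, \citet{simchowitz} prove bounds for OLS that do not depend on a mixing time, and \citet{faradonbeh} and \citet{sarkar} cover explosive systems under a regularity condition. \citet{jedra} obtain optimal rates for stable systems. \citet{zhou} match the error predicted by the central limit theorem, for stable dynamics or many trajectories. For $p>1$, \citet{laiwei} prove consistency of OLS for all scalar autoregressions. \citet{goldenshluger} and \citet{ziemann} give finite-sample bounds under stability conditions.

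Apart from \citet{yuksel}, the closest work is that of \citet{tu}. They show that OLS attains the \emph{i.i.d.} rate without stability, under a trajectory small-ball condition, once the number of trajectories exceeds a multiple of the dimension of the covariates. In \eqref{eq:model} this means $N\gtrsim pd$. We reduce the dependence on $p$ in this threshold from linear to polylogarithmic, and we allow discrete noise.

Fitting extra lags and then discarding them is known as \emph{lag augmentation}. We take this device from \citet{toda} and \citet{dolado}, who use it to obtain Gaussian limits in the presence of unit roots. \citet{holberg} prove a uniform asymptotic version. Our contribution is a finite-sample analysis in which $p$ and $d$ are arbitrary and the required sample size is nearly linear in $pd$.

OLS can be inconsistent when an explosive root has geometric multiplicity above one \citep{nielsen,sarkar}. \citet{phillips} explain this effect and give a consistent instrumental variable procedure for their model. Our impossibility result builds on the same degeneracy and applies to all estimators.

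\section{Problem setting}

We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, and $\bA=(A_1,\ldots,A_p)\in\R^{d\times pd}$.

\subsection{Data generation process}

We observe $N$ \emph{i.i.d.} trajectories $(x_t^{(n)})_{t\in[T]}$ of \eqref{eq:model}, where $T>p$ and $x_s=0$ for $s\leq0$. Let $M_\bA\in\R^{Td\times Td}$ have block $(i,j)$ equal to $A_{i-j}$ if $1\leq i-j\leq p$, and to zero otherwise. The next two assumptions are those of \citet{yuksel}, except that $D$ need not be known.

\begin{assumption}\label{hyp:noise}
The coordinates of $\xi_1,\ldots,\xi_T$ are independent and centered, with variance $\sigma^2>0$ and sub-Gaussian norm at most $c\sigma$.
\end{assumption}

\begin{assumption}\label{hyp:norm}
We have $\|M_{\bA^\star}\|_\op\leq D$ for some $D\geq1$.
\end{assumption}

The matrix $L_\star=(I-M_{\bA^\star})^{-1}$ maps the noise to the trajectory, and $\kappa=\|L_\star\|_\op\|I-M_{\bA^\star}\|_\op$ is its condition number. For a failure probability $0<\delta<e^{-1}$, set
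\[
\Lambda=\ln(e\kappa NTd)\,,\qquad \mu=\min\{p,\Lambda\}\,,\qquad \bar d=d+\ln^3p+\ln(1/\delta)\,.
\]
Throughout, $C$ denotes a sufficiently large constant that depends only on $c$.

\subsection{Least squares estimators}

The square loss with $q$ lags is\footnote{We sum over all $t\in[T]$, as do the proofs of \citet{yuksel}.}
\[
\cL_q(A_1,\ldots,A_q)=\sum_{n=1}^N\sum_{t=1}^T\Big\|x_t^{(n)}-\sum_{k=1}^qA_kx_{t-k}^{(n)}\Big\|^2\,.
\]
The estimator $\hbA_{\rm OLS}$ is any minimizer of $\cL_p$. The constrained estimator $\hbA_D$ is any minimizer of $\cL_p$ subject to $\|M_\bA\|_\op\leq D$. The \emph{lag-augmented} estimator $\hbA_{\rm LA}$ consists of the first $p$ blocks of any minimizer of $\cL_{2p}$.

\section{Long-context linear system identification}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{hyp:noise} and \ref{hyp:norm} hold, and suppose that
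\[
\textbf{(a)}\quad N\geq C\bar d\ln(ep)\qquad\text{or}\qquad\textbf{(b)}\quad NT\geq Cp\bar d\mu\Lambda^2\,.
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1d\|\hbA_{\rm LA}-\bA^\star\|_F^2\leq\|\hbA_{\rm LA}-\bA^\star\|_\op^2\leq CD^2\,\frac{pd+\ln(1/\delta)}{N(T-p)}\,.
\end{equation}
\end{theorem}

Condition (a) involves neither $\kappa$ nor $T$, so it covers explosive systems with any root structure. Condition (b) allows a single trajectory. There, $\kappa$ affects how many samples are needed for \eqref{eq:main} to apply, but it does not enter the rate.

\paragraph{Ordinary and constrained least squares.}
Without lag augmentation, at most one logarithm remains.

\begin{theorem}\label{thm:ols}
Let Assumptions \ref{hyp:noise} and \ref{hyp:norm} hold, and let $\tau$ be given by any applicable line of
\[
\tau=\begin{cases}
1&\text{if }N\geq C\bar d\ln(ep)\,,\\
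\ln(eT)&\text{if }N\geq C\bar d\text{ and }T\geq2p\,,\\
\Lambda&\text{if }NT\geq Cp\bar d\mu\Lambda\,.
\end{cases}
\]
Then, with probability at least $1-\delta$,
\[
\max\Big\{\|\hbA_{\rm OLS}-\bA^\star\|_\op^2\,,\ \frac1d\|\hbA_D-\bA^\star\|_F^2\Big\}\leq CD^2\,\frac{pd\,\tau+\ln(1/\delta)}{N(T-p)}\,.
\]
For $\hbA_D$, the bound with $\tau=\Lambda$ holds for all $N\geq1$ and $T>p$.
\end{theorem}

The last statement replaces the product $\ln(e\kappa)\ln^3(pdNT)$ behind \eqref{eq:old} by the sum $\ln(e\kappa)+\ln(NTd)$, with no additional condition.

\paragraph{Lower bounds.}
The next theorem shows that the rate cannot be improved, and that conditions (a) and (b) cannot both be dropped.

\begin{theorem}\label{thm:lower}
Let the noise be standard Gaussian, let $T>p\geq2$ and $D\geq1$, and let $\tbA$ be any estimator.
\begin{enumerate}
\item[\textbf{(i)}] If $d\geq3$ and $NT\geq p(d+\ln p)$, there is a system satisfying Assumption \ref{hyp:norm}, with $\kappa\leq6D^3$, for which
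\[
\mathbb P\Big(\|\tbA-\bA^\star\|_F^2\geq c_0D^2\frac{pd^2}{NT}\Big)\geq\frac14\,.
\]
Here $c_0>0$ is a universal constant.
\item[\textbf{(ii)}] If $N\leq d/8$ and $0<a\leq D-1$, there is a system satisfying Assumption \ref{hyp:norm}, with $\kappa\leq2Te^{aT}$, for which
\[
\mathbb P\Big(\|\tbA-\bA^\star\|_F^2\geq\frac{a^2d}{8}\Big)\geq\frac1{16}\,.
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$ and $T\geq2p$, part (i) matches \eqref{eq:main} up to a constant, in both norms.

\section{Discussion}

\paragraph{Few and many trajectories.}
Fix $p\geq2$ and $D\geq2$, and consider all systems that satisfy Assumption \ref{hyp:norm}. The estimator $\tbA=0$ has squared Frobenius error at most $D^2d$. If $N\leq d/8$, Theorem \ref{thm:lower}(ii) with $a=D-1$ shows that no estimator improves on this by more than a constant factor in the worst case, however long the trajectories are. If $N\geq C\bar d$, Theorem \ref{thm:ols} gives an error bound that tends to zero with $T$, uniformly over the class. For fixed $\delta$ and $d\geq\ln^3p$, the critical number of trajectories is therefore of order $d$, although the regression has $pd$ covariates.

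\paragraph{System stability and $\kappa$.}
If $\kappa$ is polynomial in $T$, as it is for a marginally stable system, condition (b) reads $NT\geq p\bar d\,\mathrm{polylog}(NTd)$. For fixed $p$, its quadratic dependence on $\ln\kappa$ cannot be improved in general. To see this, fix $p\geq2$, $D=2$ and $\delta=1/20$, and let $d=8N$. Consider the systems with $\kappa\leq2Te^\lambda$, where $\ln(NTd)\leq\lambda\leq T$. Theorem \ref{thm:main} gives squared Frobenius error $O(d/T)$ once $T$ exceeds a constant times $\lambda^2$. Theorem \ref{thm:lower}(ii) with $a=\lambda/T$ gives the lower bound $(d/T)\cdot\lambda^2/(8T)$. So the rate $d/T$ is unattainable when $\lambda^2/T\to\infty$.

\paragraph{The hard systems.}
Theorem \ref{thm:lower}(ii) uses the systems $x_t=aSx_{t-1}+x_{t-2}+\xi_t$, with $S$ symmetric and orthogonal. The polynomials $1-az-z^2$ and $1+az-z^2$ have the same modulus on the unit circle, an instance of the classical reflection of roots \citep{brockwell}. They also have the same constant term, so knowing the noise variance does not separate them. As a result, the likelihood depends on $S$ only through the last two states of each trajectory.

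\section{Conclusion}

We have determined the minimax rate of long-context linear system identification under either of two mild conditions on the sample, and shown that the condition number can be ignored only with at least of order $d$ trajectories. Three questions remain open. Can the factor $\ln(ep)$ in (a) and the factor $\mu$ in (b) be removed? Does OLS need its remaining logarithm in Frobenius norm when trajectories are few? What is the exact minimax risk as a function of $\kappa$ when $N$ is much smaller than $d$?

\appendix
\section*{Organization of the Appendix}

Appendix \ref{app:sketch} outlines the argument, and Appendix \ref{app:tools} collects notation and concentration tools. Appendix \ref{app:upper} proves Theorems \ref{thm:main} and \ref{thm:ols}. Appendix \ref{app:lower} proves Theorem \ref{thm:lower}.

\section{Sketch of Proof}\label{app:sketch}

Under (a), we show that the empirical Gram matrix dominates half of its expectation. After whitening, the Gram matrix of one trajectory has matrix variance $O(d\ln(ep))$, whatever the dynamics. This follows from time invariance, through Bessel's inequality. A self-normalized bound regularized by the expected Gram matrix then gives the rate.

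Under (b), the extra lags put $\xi_{t-1},\ldots,\xi_{t-p}$ in the span of the regressors, so the residuals are orthogonal to them. These normal equations express the error in the first $p$ blocks as an autocovariance of the noise plus a second-order remainder. The autocovariance has the parametric size, and only the remainder involves $\kappa$.

A direct martingale bound on the remainder would need $NT\gtrsim p^2d$: there are $pd$ directions, and filtered noise is correlated over $p$ steps. We therefore split the data into frequency bands. Within one band, every filter of length $O(p)$ is extremely close to a fixed space of dimension $O(d\mu)$. We apply the martingale bound in each band and add the bands by Parseval's identity.

\section{Preliminary tools}\label{app:tools}

The estimators are scale invariant, so we set $\sigma=1$. The constant $C$ may change from line to line. We freely intersect a bounded number of events of probability at least $1-\delta$. Since $\delta<e^{-1}$, dividing $\delta$ by that number only changes $C$.

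\subsection{Signals and filters}

A \emph{signal} is an array $u=(u_t^{(n)})_{n\in[N],t\in[T]}$, set to zero at all other times, and $\|u\|$ is its Euclidean norm. For complex scalar signals, let $\ip{u}{w}=\re\sum_{n,t}u_t^{(n)}\overline{w_t^{(n)}}$.

A \emph{filter} is a formal power series $f(z)=\sum_{j\geq0}f_jz^j$ with rows $f_j\in\C^{1\times d}$. It maps $x$ to the scalar signal $(fx)^{(n)}_t=\sum_jf_jx^{(n)}_{t-j}$, $t\in[T]$. We write $[f]_q$ for the truncation of $f$ to degrees less than $q$. Let $\cP_q$ be the space of filters of degree less than $q$, with inner product $(f,g)=\re\sum_jf_jg_j^*$ and norm $|f|$. Let $\cR_q$ be the space of filters $f_1z+\cdots+f_qz^q$ with real coefficients. Subspaces, dimensions and linearity are over $\R$.

Set $b(z)=I-\sum_kA_k^\star z^k$. Then $\xi=bx$ and $fx=(fb^{-1})\xi$. Set also
\[
\beta=\|I-M_{\bA^\star}\|_\op\,,\qquad B=e^\Lambda=e\kappa NTd\,.
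\]
Both $I-M_{\bA^\star}$ and $L_\star$ have unit diagonal, so $1\leq\beta\leq\min\{2D,\kappa\}$ and $\|L_\star\|_\op\leq\kappa$. On the row $(f_{T-1},\ldots,f_0)$, multiplication by $b$ modulo $z^T$ is right multiplication by $I-M_{\bA^\star}$. Hence, for every filter $f$ and every $q\leq T$,
\begin{equation}\label{eq:filters}
|[f]_q|\leq\beta\,|[fb^{-1}]_q|\,,\qquad |[fb^{-1}]_q|\leq\kappa\,|[f]_q|\,.
\end{equation}
By the Cauchy--Schwarz inequality, every $f\in\cP_q$ satisfies
\begin{equation}\label{eq:young}
\|fx\|\leq\sqrt q\,|f|\,\|x\|\leq\kappa\sqrt q\,|f|\,\|\xi\|\,.
\end{equation}

\subsection{Hanson--Wright inequality}

\begin{theorem}[\citealp{rudelson}]\label{thm:hw}
Let $\xi$ have independent centered coordinates of sub-Gaussian norm at most $c$, and let $P$ be a real square matrix. For every $u>0$, with probability at least $1-2e^{-u}$,
\[
|\xi^\top P\xi-\E\,\xi^\top P\xi|\leq C(\|P\|_F\sqrt u+\|P\|_\op u)\,.
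\]
In particular, $\Var(\xi^\top P\xi)\leq C\|P\|_F^2$.
\end{theorem}

\subsection{Smallest eigenvalue of a sum}

\begin{lemma}\label{lem:eig}
Let $W_1,\ldots,W_N$ be i.i.d. copies of a positive semidefinite matrix $W\in\R^{m\times m}$ with $\E W=I$ and finite second moments. Set
\[
\varsigma^2=\|\E(W-I)^2\|_\op\,,\qquad v^2=\sup_{\|M\|_F\leq1}\Var\Tr(MW)\,.
\]
If $N\geq C\big(\varsigma^2+v^2\ln^3m+(1+v^2)\ln(2m/\delta)\big)$, then $\sum_nW_n\succeq\frac N2I$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $Z$ be a symmetric Gaussian matrix with mean $NI$ and $\Var\Tr(MZ)=N\,\E(\Tr MW)^2$ for all symmetric $M$. Theorem 2.3 of \citet{tropp} states that, for $t\geq0$,
\[
\mathbb P\Big(\lambda_{\min}\Big(\sum_nW_n\Big)\leq\E\lambda_{\min}(Z)-t\Big)\leq2m\,e^{-t^2/(2\sigma_*^2)}\,,\qquad\sigma_*^2=\max_{|y|=1}\Var(y^\top Zy)\,.
\]
We may take $Z=NI+\sqrt N(\gamma I+G)$, where $\gamma$ is a standard normal variable and $G$ is an independent centered Gaussian matrix with the covariance of $W$. Then $\sigma_*^2\leq N(1+v^2)$ and $\E\lambda_{\min}(Z)\geq N-\sqrt N\,\E\|G\|_\op$. Theorem 1.2 and equation (1.11) of \citet{bbvh} give $\E\|G\|_\op\leq C(\varsigma+v\ln^{3/2}m)$. Take $t=N/4$.
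\end{proof}

\subsection{A self-normalized inequality}

The next lemma applies the method of mixtures \citep{pena,abbasi} to two filters that use disjoint ranges of lags.

\begin{lemma}\label{lem:sn}
Fix an integer $Q\geq1$, a subspace $\cG\subseteq\cP_Q$, a Euclidean space $(\cF,|\cdot|_0)$, and a linear map $f\mapsto k_f$ from $\cF$ to filters divisible by $z^Q$. Let $V$ be the matrix of the quadratic form $f\mapsto\|k_f\xi\|^2$ in an orthonormal basis. With probability at least $1-\delta$, for all $f\in\cF$ and $g\in\cG$,
\[
\ip{k_f\xi}{g\xi}^2\leq CQ\big(\dim\cG+\ln\det(I+V)+\ln(1/\delta)\big)\big(\|k_f\xi\|^2+|f|_0^2\big)|g|^2\,.
\]
\end{lemma}

\begin{proof}
Fix $f$ and a unit $g$, and put $u=k_f\xi$. Then
\[
\ip{u}{g\xi}=\sum_{n,s}a_s^{(n)}\xi_s^{(n)}\,,\qquad a_s^{(n)}=\re\sum_{j<Q}\overline{u_{s+j}^{(n)}}\,g_j\,.
\]
Since $z^Q$ divides $k_f$, the row $a_s^{(n)}$ depends only on noise before time $s$. By Cauchy--Schwarz, $\sum_{n,s}|a_s^{(n)}|^2\leq Q\|u\|^2$. Write $\ip{u}{g\xi}=f^\top S_g$ in coordinates. With $\nu^2=CQ$, successive conditioning and the sub-Gaussian property give
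\[
\E\exp\big(f^\top S_g/\nu-f^\top Vf/2\big)\leq1\,.
\]
Integrating over a standard Gaussian $f$ yields
\[
\E\Big[\det(I+V)^{-1/2}\exp\big(|(I+V)^{-1/2}S_g|^2/(2\nu^2)\big)\Big]\leq1\,.
\]
Apply Markov's inequality and a union bound over a $1/2$-net of the unit sphere of $\cG$, of size at most $5^{\dim\cG}$. The map $g\mapsto(I+V)^{-1/2}S_g$ is linear, so its norm is at most twice its maximum on the net. Finally, $|f^\top S_g|\leq|(I+V)^{1/2}f|\,|(I+V)^{-1/2}S_g|$.
\end{proof}

\subsection{Short filters of the noise}

We bound a random Toeplitz form by the supremum of its symbol, as in \citet{meckes}.

\begin{lemma}\label{lem:noise}
Let $R_0=CQ(N+d+\ln(Q/\delta))$ and suppose $R_0\leq NT$, so that $T\geq2Q$. With probability at least $1-\delta$, for all $g,h\in\cP_Q$,
\[
|\ip{g\xi}{h\xi}-NT(g,h)|\leq\sqrt{NTR_0}\,|g||h|\,,\qquad\sum_n\sum_{T-Q<t\leq T}|(g\xi)^{(n)}_t|^2\leq R_0|g|^2\,.
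\]
\end{lemma}

\begin{proof}
For an interval $J\subseteq[T]$, set the noise to zero outside $J$. Let $E_J(g)$ be the squared norm of its full convolution with $g$, over all $n$ and all $t\in\mathbb Z$. With normalized measure on the unit circle,
\[
E_J(g)=\int g(\zeta)\Phi(\zeta)g(\zeta)^*\,,\qquad\Phi(\zeta)=\sum_n\sum_{s,t\in J,\ |t-s|<Q}\zeta^{t-s}\xi_t^{(n)}\xi_s^{(n)\top}\,.
\]
The matrix $\Phi(\zeta)$ is Hermitian with mean $N|J|I$. For a unit $y\in\C^d$, the variable $y^*\Phi(\zeta)y$ is a quadratic form in the noise. Its matrix has operator norm at most $2Q$ and squared Frobenius norm at most $2QN|J|$.

Apply Theorem \ref{thm:hw} to $y$ in a $1/4$-net of size at most $9^{2d}$ and to $7Q$ equally spaced values of $\zeta$. Each discretization loses at most a factor of two, the second by Bernstein's inequality for trigonometric polynomials. With $u=C(d+\ln(Q/\delta))$, we get, for all $g\in\cP_Q$,
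\[
\big|E_J(g)-N|J|\,|g|^2\big|\leq C\big(\sqrt{QN|J|u}+Qu\big)|g|^2\,.
\]
Use this for $J=[T]$ and $J=(T-2Q,T]$. The part of $E_{[T]}(g)$ coming from times $t>T-Q$ is at most $E_{(T-2Q,T]}(g)\leq CQ(N+u)|g|^2$. This proves the second claim. It also bounds $E_{[T]}(g)-\|g\xi\|^2$, so
\[
\big|\|g\xi\|^2-NT|g|^2\big|\leq C\big(\sqrt{QNTu}+Q(N+u)\big)|g|^2\leq\sqrt{NTR_0}\,|g|^2\,.
\]
A symmetric bilinear form has the same norm as its quadratic form, which gives the first claim.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:ols}}\label{app:upper}

\subsection{Optimality conditions}

Let $(\hat A_1,\ldots,\hat A_q)$ minimize $\cL_q$, where $q\in\{p,2p\}$, and set $A^\star_k=0$ for $k>p$. For a unit real row $w$, the \emph{error filter} is $f=\sum_kw(\hat A_k-A_k^\star)z^k\in\cR_q$. The operator norm error of the first $p$ blocks equals $\sup_w|[f]_{p+1}|$. The normal equations give
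\begin{equation}\label{eq:normal}
\ip{fx}{hx}=\ip{w\xi}{hx}\qquad\text{for all }h\in\cR_q\,.
\end{equation}
We will establish bounds of the form
\begin{equation}\label{eq:theta}
|\ip{hx}{w\xi}|\leq\Theta\,\|hx\|\qquad\text{for all }h\in\cR_{2p}\text{ and all unit }w\,.
\end{equation}
Taking $h=f$ in \eqref{eq:normal} then gives $\|fx\|\leq\Theta$.

For $\hbA_D$, let $f^1,\ldots,f^d$ be the error filters of the coordinate rows $e_1,\ldots,e_d$. The inequality $\cL_p(\hbA_D)\leq\cL_p(\bA^\star)$, which is also the starting point of \citet{yuksel}, reads
\begin{equation}\label{eq:basic}
\sum_i\|f^ix\|^2\leq2\sum_i\ip{f^ix}{e_i\xi}\,.
\end{equation}
Under \eqref{eq:theta}, it gives $\sum_i\|f^ix\|^2\leq4d\Theta^2$.

\subsection{Many trajectories}\label{app:many}

Lags of order $T$ or more do not affect $fx$. In this subsection we therefore work in $\cR_q$ with $q=\min\{2p,T-1\}$, a space of dimension $m\leq2pd$. For $0\leq s<T$, consider the \emph{flat} weights $\omega_s=1$ and the \emph{linear} weights $\omega_s=(s+1)/T$. Put $\Omega_a=\sum_{s<a}\omega_s$, which equals $a$ and $a(a+1)/(2T)$, respectively.

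For $f\in\cR_q$ and $a\in[T]$, let $h_a$ be the coefficient of $z^{T-a}$ in $fb^{-1}$, and let $h_a=0$ for $a>T$. Along one trajectory, $(fx)_{T-s}=\sum_{r\geq1}h_{s+r}\xi_r$. Hence
\[
|f|_\omega^2:=\E\sum_s\omega_s(fx)_{T-s}^2=\sum_{a=1}^T\Omega_a|h_a|^2\,.
\]
By \eqref{eq:filters}, this defines a Euclidean norm on $\cR_q$.

\begin{proposition}\label{prop:many}
Suppose that $N\geq C\bar d\ln(ep)$ and the weights are flat, or that $N\geq C\bar d$ and the weights are linear. With probability at least $1-\delta$, we have $\|fx\|^2\geq\frac N2|f|_\omega^2$ for all $f\in\cR_q$.
\end{proposition}

\begin{proof}
Let $h^1,\ldots,h^m$ be the sequences associated with a $|\cdot|_\omega$-orthonormal basis. Let $K_i\in\R^{T\times Td}$ have block $(s,r)$ equal to $\sqrt{\omega_s}\,h^i_{s+r}$. Sums below run over $s+r\leq T$. The weighted Gram matrix of one trajectory is
\[
W=\big(\xi^\top K_i^\top K_j\xi\big)_{i,j\leq m}\,,\qquad\E W=I\,.
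\]
As $\omega_s\leq1$, it suffices to apply Lemma \ref{lem:eig} to $W$. Since $\ln^3m\leq C(d+\ln^3p)$, we need to show that $v^2\leq C$, and that $\varsigma^2\leq Cd\ln(ep)$ or $\varsigma^2\leq Cd$, respectively.

\emph{Bound on $v$.} Let $\|M\|_F\leq1$ and $P=\sum_{i,j}M_{ji}K_i^\top K_j$. Then $\Var\Tr(MW)\leq C\|P\|_F^2$ by Theorem \ref{thm:hw}. Define the $d\times d$ blocks
\[
Y_{a,a'}=\sqrt{\Omega_a\Omega_{a'}}\sum_{i,j}M_{ji}\,h_a^{i\top}h_{a'}^j\,.
\]
By orthonormality, $\sum_{a,a'}\|Y_{a,a'}\|_F^2=\|M\|_F^2\leq1$. For both weights, $\omega_s/\Omega_a\leq2/a$ whenever $s<a$. So for $l\geq0$,
\[
\|P_{r,r+l}\|_F\leq\sum_s\frac{\omega_s\|Y_{s+r,s+r+l}\|_F}{\sqrt{\Omega_{s+r}\Omega_{s+r+l}}}\leq\sum_{a\geq r}\frac2a\|Y_{a,a+l}\|_F\,,
\]
and likewise below the diagonal. The dual Hardy inequality states that $\sum_r(\sum_{a\geq r}y_a/a)^2\leq4\sum_ay_a^2$ \citep{hardy}. Applying it along each diagonal gives $\|P\|_F^2\leq16$.

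\emph{Bound on $\varsigma$.} Let $H=\sum_iK_iK_i^\top$. For a unit $y\in\R^m$, the matrix $K=\sum_jy_jK_j$ has $\|K\|_F=1$, and
\[
\E|(W-I)y|^2=\sum_i\Var(\xi^\top K_i^\top K\xi)\leq C\sum_i\|K_i^\top K\|_F^2=C\Tr(K^\top HK)\leq C\|H\|_\op\,.
\]
For a unit $u\in\R^T$, we have $u^\top Hu=\sum_r\sum_i|\sum_s\sqrt{\omega_s}u_sh^i_{s+r}|^2$. Fix $r$ and a set $J$ of indices $s$. Bessel's inequality, applied to each of the $d$ coordinates, gives
\begin{equation}\label{eq:bessel}
\sum_i\Big|\sum_{s\in J}\sqrt{\omega_s}\,u_sh^i_{s+r}\Big|^2\leq d\sum_{s\in J}\frac{\omega_su_s^2}{\Omega_{s+r}}\,.
\end{equation}
For linear weights, $\sum_r\omega_s/\Omega_{s+r}\leq(s+1)\sum_{a>s}\frac2{a(a+1)}=2$. Thus $\|H\|_\op\leq2d$.

For flat weights, split the sum over $s$ according to whether $r\leq p(s+1)$. By \eqref{eq:bessel}, the terms with $r\leq p(s+1)$ contribute at most
\[
d\sum_su_s^2\sum_{r\leq p(s+1)}\frac1{s+r}\leq d\big(1+\ln(p+1)\big)\,.
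\]
By Cauchy--Schwarz, the other terms contribute at most
\[
\sum_i\ \sum_{r,s:\ p(s+1)<r}|h^i_{s+r}|^2\leq\sum_i\sum_a\frac ap|h_a^i|^2=\frac mp\leq2d\,.
\]
Hence $\|H\|_\op\leq2d(3+\ln(p+1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} under (a), and of the first two cases of Theorem \ref{thm:ols}]
Use flat weights when $\tau=1$, and linear weights when $\tau=\ln(eT)$. In the latter case $T\geq2p$. In both cases $\Omega_a\geq(T-p)/4$ for $a\geq T-p$. Proposition \ref{prop:many} and \eqref{eq:filters} therefore give
\begin{equation}\label{eq:manylower}
\|fx\|^2\geq\frac N2|f|_\omega^2\geq\frac{N(T-p)}{8\beta^2}\,|[f]_{p+1}|^2\qquad\text{for all }f\in\cR_q\,.
\end{equation}
Apply Lemma \ref{lem:sn} with $Q=1$, $\cG=\cP_1$, $\cF=\cR_q$, $k_f=fb^{-1}$ and $|f|_0^2=N|f|_\omega^2$. The trace of $V$ is a sum of $N$ i.i.d. nonnegative quadratic forms in the noise. Its mean is $m$ for flat weights and at most $mT$ for linear weights. Since $N\geq C\ln(1/\delta)$, Theorem \ref{thm:hw} gives $\Tr V\leq2\,\E\Tr V$ with probability at least $1-\delta$. Then
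\[
\ln\det(I+V)\leq m\ln(1+\Tr V/m)\leq Cpd\,\tau\,.
\]
As $|f|_0^2\leq2\|fx\|^2$, we obtain \eqref{eq:theta} with $\Theta^2=C(pd\,\tau+\ln(1/\delta))$. So the error filters of $\hbA_{\rm OLS}$ and of the $2p$-lag fit satisfy $\|fx\|\leq\Theta$, and those of $\hbA_D$ satisfy $\sum_i\|f^ix\|^2\leq4d\Theta^2$. Inequality \eqref{eq:manylower} and $\beta\leq2D$ finish the proof.
\end{proof}

\subsection{Frequency localization}

In this subsection $Q=32p$. The windows below are powers of a moving average, which are classically used to suppress spectral leakage \citep{zurbenko}.

\begin{lemma}\label{lem:bank}
For every integer $\ell\geq1$, there are at most $30p$ scalar polynomials $\phi_i$ of degree less than $30p$, and subspaces $\cF_i\subseteq\cP_Q$ of dimension at most $2d\min\{\ell,2p+1\}$, such that
\[
\sum_i|\phi_i(z)|^2=1\ \text{ for }|z|=1\,,\qquad\operatorname{dist}(\phi_if,\cF_i)\leq\sqrt{3p}\,e^{-\ell}|f|\ \text{ for all }f\in\cP_{2p+1}\,.
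\]
\end{lemma}

\begin{proof}
If $\ell>2p$, take $\phi_1=1$ and $\cF_1=\cP_{2p+1}$. Otherwise, let $h=\lceil30p/\ell\rceil$ and $\psi(z)=(h^{-1}\sum_{j<h}z^j)^\ell$. Its degree is $(h-1)\ell<30p$. Let $|\psi|$ be the Euclidean norm of its coefficients. For each $30p$-th root of unity $\zeta_i$, set
\[
\phi_i(z)=\frac{\psi(\bar\zeta_iz)}{\sqrt{30p}\,|\psi|}\,,\qquad\cF_i=\phi_i\cP_\ell\,.
\]
The first claim is the discrete Parseval identity. Since $1=\psi(1)\leq\sqrt{30p}\,|\psi|$, we have $|\phi_i(z)|\leq(2/(h|z-\zeta_i|))^\ell$ on the unit circle.

Let $\tilde f\in\cP_\ell$ be the Taylor polynomial of $f$ at $\zeta_i$. On the closed unit disc,
\[
|f^{(\ell)}(z)|/\ell!\leq\tbinom{2p}{\ell}\sum_j|f_j|\leq(2ep/\ell)^\ell\sqrt{3p}\,|f|\,.
\]
By Taylor's formula, for $|z|=1$,
\[
|\phi_i(z)(f(z)-\tilde f(z))|\leq\Big(\frac{4ep}{h\ell}\Big)^\ell\sqrt{3p}\,|f|\leq\sqrt{3p}\,e^{-\ell}|f|\,,
\]
because $4e/30<1/e$. Parseval's identity gives the same bound on $|\phi_if-\phi_i\tilde f|$.
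\end{proof}

For $f,v\in\cP_Q$, define the bilinear form
\[
\cD(f,v)=\ip{fx}{v\xi}-NT\,([fb^{-1}]_Q,v)\,.
\]

\begin{proposition}\label{prop:few}
Let $R=Cp(N+d\mu\Lambda+\ln(1/\delta))$, and suppose $NT\geq3600R$. With probability at least $1-\delta$, for all $f,v\in\cP_{2p+1}$,
\begin{gather}
\|v\xi\|\leq\sqrt{2NT}\,|v|\,,\qquad\|fx\|\leq B|f|\,,\label{eq:upperiso}\\
\sqrt{NT}\,|f|\leq4\beta\,\|fx\|\,,\label{eq:loweriso}\\
|\cD(f,v)|\leq150\sqrt R\,\|fx\|\,|v|\,.\label{eq:defect}
\end{gather}
\end{proposition}

\begin{proof}
Since $\ln p\leq\Lambda$, we have $R\geq R_0$. So $T\geq2Q$, and we may work on the event of Lemma \ref{lem:noise}. There, $\|v\xi\|^2\leq2NT|v|^2$ for $v\in\cP_Q$, and in particular $\|\xi\|^2\leq2NTd$. With \eqref{eq:young}, this proves \eqref{eq:upperiso} on all of $\cP_Q$. With \eqref{eq:filters}, it also gives the crude bound
\begin{equation}\label{eq:crude}
|\cD(f,v)|\leq2B^2|f||v|\qquad\text{for }f,v\in\cP_Q\,.
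\end{equation}
Take $\phi_i$ and $\cF_i$ from Lemma \ref{lem:bank} with $\ell=\lceil5\Lambda\rceil$. There are at most $30p\leq B$ bands, $\dim\cF_i\leq Cd\mu$, and $\sqrt{3p}\,e^{-\ell}\leq B^{-4}$.

\emph{Step 1: one band.} For $F\in\cF_i$, write $Fb^{-1}=g_F+k_F$ with $g_F=[Fb^{-1}]_Q$. Then $z^Q$ divides $k_F$, and $Fx=g_F\xi+k_F\xi$. Apply Lemma \ref{lem:sn}, with failure probability $\delta/(30p)$, to
\[
\cF=\cF_i\,,\qquad|F|_0=|F|/B\,,\qquad\cG=\cF_i+\{g_F:F\in\cF_i\}\,.
\]
By \eqref{eq:upperiso} and \eqref{eq:filters}, $\|k_F\xi\|\leq2B|F|$. Hence $V\preceq4B^4I$ and $\ln\det(I+V)\leq Cd\mu\Lambda$. Simultaneously for all bands, all $F\in\cF_i$ and all $G\in\cG$, we get
\[
|\ip{k_F\xi}{G\xi}|\leq\sqrt R\,\big(\|k_F\xi\|+|F|/B\big)|G|\,.
\]
Put $y=\|Fx\|+|F|/B$ and $\gamma=\sqrt{NT}|g_F|$. We have $\|k_F\xi\|\leq\|Fx\|+\sqrt2\gamma$. Adding the bound of Lemma \ref{lem:noise} for the pair $(g_F,G)$ gives
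\[
|\cD(F,G)|\leq\sqrt R\,(3\gamma+y)|G|\,.
\]
The choice $G=g_F$, with $R\leq NT/36$, gives $\gamma^2\leq\sqrt2\,y\gamma+(3\gamma+y)\gamma/6$. Thus $\gamma\leq4y$, and
\begin{equation}\label{eq:local}
|\cD(F,G)|\leq13\sqrt R\,\big(\|Fx\|+|F|/B\big)|G|\qquad\text{for all }F,G\in\cF_i\,.
\end{equation}

\emph{Step 2: adding the bands.} Let $u,w$ be scalar signals. Parseval's identity for their full convolutions with the $\phi_i$ reads
\[
\ip{u}{w}=\sum_i\ip{\phi_iu}{\phi_iw}+\ip{u}{w}_\partial\,,
\]
where $\ip{\cdot}{\cdot}_\partial$ collects the times $t>T$. This form is positive semidefinite, so $\sum_i\|\phi_iu\|^2\leq\|u\|^2$ and $\ip{u}{u}_\partial\leq\|u\|^2$. It depends only on the last $Q$ time steps of its arguments. Hence $\ip{w}{w}_\partial\leq\sum_n\sum_{t>T-Q}|w_t^{(n)}|^2$.

Let $f,v\in\cP_{2p+1}$. Cauchy--Schwarz and the second claim of Lemma \ref{lem:noise} give
\[
|\ip{fx}{v\xi}_\partial|\leq\sqrt R\,\|fx\||v|\,.
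\]
Put $g=[fb^{-1}]_Q$. As $\phi_iv\in\cP_Q$, we have $([\phi_ifb^{-1}]_Q,\phi_iv)=(\phi_ig,\phi_iv)$, and these terms sum to $(g,v)$. Therefore
\[
\cD(f,v)=\sum_i\cD(\phi_if,\phi_iv)+\ip{fx}{v\xi}_\partial\,.
\]
Let $F_i$ and $G_i$ be the orthogonal projections of $\phi_if$ and $\phi_iv$ on $\cF_i$. They lie within $B^{-4}|f|$ of $\phi_if$ and within $B^{-4}|v|$ of $\phi_iv$, respectively. Applying \eqref{eq:local} to $(F_i,G_i)$, and \eqref{eq:upperiso} and \eqref{eq:crude} to the differences, we find
\[
|\cD(\phi_if,\phi_iv)|\leq13\sqrt R\,\big(\|\phi_ifx\|+B^{-3}|f|+|\phi_if|/B\big)|\phi_iv|+4B^{-2}|f||v|\,.
\]
Sum over the at most $B$ bands, using Cauchy--Schwarz and the relations $\sum_i\|\phi_ifx\|^2\leq\|fx\|^2$, $\sum_i|\phi_if|^2=|f|^2$ and $\sum_i|\phi_iv|^2=|v|^2$. Including the boundary term,
\begin{equation}\label{eq:glued}
|\cD(f,v)|\leq30\sqrt R\,\big(\|fx\|+|f|/B\big)|v|\,.
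\end{equation}

\emph{Step 3: lower isometry.} Take $v=[fb^{-1}]_{2p+1}$. Then $|f|\leq\beta|v|\leq B|v|$ by \eqref{eq:filters}. Since $30\sqrt R\leq\sqrt{NT}/2$, inequalities \eqref{eq:upperiso} and \eqref{eq:glued} give
\[
NT|v|^2\leq\sqrt{2NT}\,\|fx\||v|+\tfrac12\sqrt{NT}\,\big(\|fx\|+|v|\big)|v|\,.
\]
Hence $\sqrt{NT}|v|\leq4\|fx\|$, which proves \eqref{eq:loweriso}. In particular $|f|/B\leq4\|fx\|$, and \eqref{eq:glued} yields \eqref{eq:defect}.
\end{proof}

\subsection{Few trajectories}

\begin{proof}[Proof of Theorem \ref{thm:main} under (b), and of the third case of Theorem \ref{thm:ols} for OLS]
If $N$ meets the threshold of Appendix \ref{app:many} for flat weights, both claims are already proved. Otherwise $N\leq C\bar d\Lambda$, so $R\leq Cp\bar d\mu\Lambda$ and Proposition \ref{prop:few} applies. Under (b), we also have $R\Lambda\leq NT$.

We use Lemma \ref{lem:sn} twice, with $Q=1$ and $\cG=\cP_1$. First take $\cF=\cR_{2p}$, $k_f=fb^{-1}$ and $|f|_0=|f|/B$. By \eqref{eq:upperiso} and \eqref{eq:loweriso}, we have $V\preceq B^4I$ and $|f|_0\leq4\|fx\|$. This gives \eqref{eq:theta} with
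\[
\Theta^2=C\big(pd\Lambda+\ln(1/\delta)\big)\,.
\]
Each error filter of $\hbA_{\rm OLS}$ then satisfies $|f|\leq4\beta\Theta/\sqrt{NT}$ by \eqref{eq:loweriso}. This is the claim for OLS.

Next take $\cF=\cR_p$, $k_g=g$ and $|g|_0=\sqrt{NT}|g|$. Now $V\preceq2I$ by \eqref{eq:upperiso}. So for all $g\in\cR_p$ and all unit $w$,
\begin{equation}\label{eq:auto}
|\ip{g\xi}{w\xi}|\leq C\sqrt{NT\big(pd+\ln(1/\delta)\big)}\,|g|\,.
\end{equation}

Let $f\in\cR_{2p}$ be an error filter of the $2p$-lag fit, and set $g=[fb^{-1}]_{p+1}\in\cR_p$. Then $g\xi=(gb)x$ and $gb\in\cR_{2p}$; this is where the extra lags are used. The normal equations \eqref{eq:normal} with $h=gb$ give $\ip{fx}{g\xi}=\ip{w\xi}{g\xi}$, that is,
\[
NT|g|^2=\ip{w\xi}{g\xi}-\cD(f,g)\,.
\]
By \eqref{eq:auto}, \eqref{eq:defect} and $\|fx\|\leq\Theta$,
\[
|g|^2\leq C\,\frac{pd+\ln(1/\delta)}{NT}+C\,\frac{R\,\Theta^2}{(NT)^2}\leq C\,\frac{pd+\ln(1/\delta)}{NT}\Big(1+\frac{R\Lambda}{NT}\Big)\,.
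\]
The last factor is at most $2$ under (b). Finally, $|[f]_{p+1}|\leq2D|g|$ by \eqref{eq:filters}. All bounds are uniform in $w$, so \eqref{eq:main} follows.
\end{proof}

\subsection{The constrained estimator at any sample size}

\begin{proof}[Proof of the last statement of Theorem \ref{thm:ols}]
Let $\Delta=\frac{\beta}{2D}(\hbA_D-\bA^\star)$. Since $T>p$, one block row of $M_\Delta$ contains every block of $\Delta$. Hence $\|\Delta\|_\op\leq\|M_\Delta\|_\op\leq\beta$. In particular $\|\hbA_D-\bA^\star\|_F^2\leq4dD^2$, and the claim is trivial if $\ln(1/\delta)\geq NT$.

Otherwise, Theorem \ref{thm:hw} gives $\|\xi\|^2\leq CNTd$ with probability at least $1-\delta$. By \eqref{eq:young}, $\|fx\|\leq CB|f|$ on $\cR_p$. Lemma \ref{lem:sn} with $Q=1$ and $|f|_0=|f|/B$ then gives
\[
|\ip{fx}{w\xi}|\leq\Theta\big(\|fx\|+|f|/B\big)\,,\qquad\Theta^2=C\big(pd\Lambda+\ln(1/\delta)\big)\,,
\]
for all $f\in\cR_p$ and all unit $w$. Since $\beta/(2D)\leq1$, the rows of $\Delta$ still satisfy \eqref{eq:basic}. Each has norm at most $\beta\leq B$. It follows that $\|M_\Delta x\|^2\leq Cd\Theta^2$, where $M_\Delta$ acts on each trajectory.

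Let $\cN$ be a $1/B$-net, in Frobenius norm, of the set $\{\Delta':\|M_{\Delta'}\|_\op\leq\beta\}$. This set has radius at most $B$, so we may take $\ln|\cN|\leq Cpd^2\Lambda$. Fix $\Delta'\in\cN$ and put $K=M_{\Delta'}L_\star$. Since $K(I-M_{\bA^\star})=M_{\Delta'}$, the singular values satisfy $s_j(K)\geq s_j(M_{\Delta'})/\beta$. Lowering the eigenvalues of $K^\top K$ to $s_j(M_{\Delta'})^2/\beta^2$ gives a matrix $P$ with
\[
0\preceq P\preceq K^\top K\,,\qquad\|P\|_\op\leq1\,,\qquad\Tr P\geq(T-p)\|\Delta'\|_F^2/\beta^2\,.
\]
We have $\|I_N\otimes P\|_F^2\leq N\Tr P$. By Theorem \ref{thm:hw} and a union bound, with probability at least $1-\delta$, all $\Delta'\in\cN$ satisfy
\[
\|M_{\Delta'}x\|^2\geq\frac{N(T-p)}{2\beta^2}\|\Delta'\|_F^2-C\ln(2|\cN|/\delta)\,.
\]
The point $\Delta'$ closest to $\Delta$ satisfies $\|M_{\Delta'}x\|\leq\|M_\Delta x\|+C$ and $\sqrt{NT}\,\|\Delta-\Delta'\|_F\leq1$. Therefore
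\[
\frac{N(T-p)}{4D^2}\|\hbA_D-\bA^\star\|_F^2=\frac{N(T-p)}{\beta^2}\|\Delta\|_F^2\leq Cd\Theta^2\,.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The parametric lower bound}

Let $d'=\lfloor d/3\rfloor$, $\alpha=D/2$ and $\epsilon=\epsilon_0/\sqrt{NT}$, where $\epsilon_0$ is a small universal constant. Split the state into three blocks $u,y,w$ of size $d'$, and let any remaining coordinates be pure noise. For $G=(G_1,\ldots,G_{p-1})$ with $G_k\in\{\pm1\}^{d'\times d'}$, let $\bA_G$ be the system
\[
u_t=\xi_t^u\,,\qquad y_t=\alpha u_{t-1}+\xi_t^y\,,\qquad w_t=\epsilon\sum_{k=1}^{p-1}G_k(y_{t-k}-\alpha u_{t-k-1})+\xi_t^w\,.
\]
There are $h=(p-1)d'^2\geq pd^2/50$ signs. Put $\|G\|_\infty=\sup_{|z|=1}\|\sum_kG_kz^k\|_\op$.

For uniform random signs, fixed $z$ and fixed unit $v,v'\in\C^{d'}$, the variable $v^*(\sum_kG_kz^k)v'$ is a Rademacher sum whose squared coefficient moduli add up to $p-1$. Apply Hoeffding's inequality and discretize $z$, $v$ and $v'$ as in Lemma \ref{lem:noise}. This shows that at least half of all $G$ satisfy $\|G\|_\infty\leq C\sqrt{p(d+\ln p)}$. Call such $G$ admissible. For small $\epsilon_0$, they satisfy $\epsilon\|G\|_\infty\leq1/3$, so
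\[
\|M_{\bA_G}\|_\op\leq\alpha+(1+\alpha)/3\leq D\,.
\]
Moreover $M_{\bA_G}^3=0$, so $\kappa\leq(1+D)(1+D+D^2)\leq6D^3$.

Choose a maximal admissible set that contains a pair $\pm G$ and has pairwise Hamming distances at least $h/4$. A Hamming ball of radius $h/4$ holds at most a fraction $e^{-h/8}$ of the cube. So the set has size $K\geq\max\{2,e^{h/8}/2\}$, which gives $\ln K\geq h/16$. Since $y_t-\alpha u_{t-1}=\xi_t^y$, the laws $\mathbb P_G$ of the data for distinct members satisfy
\[
\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_{G'})\leq2NT\epsilon^2h\leq32\epsilon_0^2\ln K\,,\qquad\text{while}\qquad\|\bA_G-\bA_{G'}\|_F^2\geq\alpha^2\epsilon^2h\,.
\]
For small $\epsilon_0$, every test among these $K$ systems errs with probability at least $1/4$ under one of them. This follows from Fano's inequality if $K\geq3$, and from Pinsker's inequality if $K=2$. Apply this to the test that selects the system closest to $\tbA$. When it errs, $\|\tbA-\bA^\star\|_F^2\geq\alpha^2\epsilon^2h/4\geq c_0D^2pd^2/(NT)$. \qed

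\subsection{Impossibility with few trajectories}

For a symmetric orthogonal matrix $S$, take $A_1^\star=aS$, $A_2^\star=I$, and $A^\star_k=0$ for $k>2$. Then $\|M_{\bA^\star}\|_\op\leq1+a\leq D$. By induction, the coefficient of $z^j$ in $b^{-1}$ has operator norm at most $(1+a)^j$. Hence
\[
\kappa\leq(2+a)T(1+a)^{T-1}\leq2Te^{aT}\,.
\]
Since $S$ is orthogonal, $\|Sx_{t-1}\|=\|x_{t-1}\|$. Since $S$ is symmetric, the cross terms in the likelihood telescope:
\[
\sum_{t=1}^T\|x_t-x_{t-2}-aSx_{t-1}\|^2=\sum_{t=1}^T\big(\|x_t-x_{t-2}\|^2+a^2\|x_{t-1}\|^2\big)-2a\,x_T^\top Sx_{T-1}\,.
\]
Draw $S$ from the rotation-invariant law on symmetric orthogonal matrices with $\lfloor d/2\rfloor$ negative eigenvalues. The density of the posterior with respect to this prior is proportional to
\[
\exp\Big(a\sum_{n=1}^Nx_T^{(n)\top}Sx_{T-1}^{(n)}\Big)\,.
\]
Condition on the data. Let $U\in\R^{d\times(d-2N)}$ have orthonormal columns that are orthogonal to the $2N$ vectors in this expression. The posterior is invariant under conjugation by any orthogonal map that fixes the orthogonal complement of the range of $U$ pointwise. So the posterior mean of $U^\top SU$ equals $\theta I$ for some scalar $\theta$.

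Each of the two eigenspaces of $S$ meets the range of $U$ in dimension at least $j=\lfloor d/2\rfloor-2N$. Thus $U^\top SU$ has the eigenvalues $1$ and $-1$, each with multiplicity at least $j$. As $d\geq8N\geq8$,
\[
\|U^\top SU-\theta I\|_F^2\geq j\big((1-\theta)^2+(1+\theta)^2\big)\geq2j\geq d-1-4N\geq3d/8\,.
\]
The posterior mean minimizes the posterior square loss, so every estimator $\tilde S$ has $\E\|\tilde S-S\|_F^2\geq3d/8$.

Let $\tilde S$ be the Euclidean projection of $\tilde A_1/a$ on the unit ball of the operator norm. Then $\|\tilde S-S\|_F^2\leq4d$, so
\[
3d/8\leq d/8+4d\ \mathbb P\big(\|\tilde S-S\|_F^2\geq d/8\big)\,.
\]
This probability is therefore at least $1/16$ on average over the prior, and hence for some $S$. Finally, $\|\tbA-\bA^\star\|_F\geq a\|\tilde S-S\|_F$ because the projection is a contraction that fixes $S$. \qed

\end{document}
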